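# On the dynamic width of graph homomorphism problems over planar graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a graph $G$ has no homomorphism to a graph $H$, let $W_H(G)$ be the least $k$ for which the $k$-consistency algorithm detects this. The *dynamic width* of $H$ is the maximum of $W_H(G)$ over such graphs $G$ with $n$ vertices. It is known to be either bounded or linear. Atserias, Dawar, and Verbitsky proved that for $H=K_3$ and planar $G$ the maximum is $\Theta(\sqrt n)$. We examine how far this theorem extends.

For other templates there is no gap below $\sqrt n$. Let $f(n)=O(\sqrt n)$ be a nondecreasing positive integer function that satisfies $f(2n)=O(f(n))$ and is computable in time $O(\sqrt n)$ on a one-tape machine. We construct a graph $H$ whose dynamic width over planar graphs is $\Theta(f(n))$. We also show that it is undecidable whether this width is bounded, and that it can be bounded even though planar obstructions need treewidth $\Omega(\sqrt n)$.

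For $H=K_3$, on the other hand, the theorem holds for much more restricted inputs. Planar graphs with exactly four triangles can have width greater than $(\sqrt n-4)/12$, and four is the least possible number. Triangle-free graphs have dynamic width $\Theta(\sqrt n)$ on every fixed closed surface except the sphere.

## 1 Introduction

**Consistency checking and dynamic width.** We write $G\to H$ if there is a homomorphism from a graph $G$ to a graph $H$. The $k$-consistency algorithm tries to refute $G\to H$ by propagating information about sets of at most $k$ vertices. For $G\not\to H$, let $W_H(G)$ be the least $k$ for which it succeeds. Following Atserias, Dawar, and Verbitsky [5], we define the *dynamic width* of the template $H$ over a class $\mathcal C$ by
$$W_H(n;\mathcal C)=\max\{W_H(G): G\in\mathcal C,\ |G|=n,\ G\not\to H\},$$
where $\max\emptyset=0$. The subscript is omitted when $H=K_3$.

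Over the class of all graphs, the order of growth is known for every template. Nešetřil and Zhu [23] showed that the width is bounded exactly when $H$ is bipartite. A linear lower bound for $K_3$ was proved in [5], and it has since been extended to every non-bipartite $H$; see Atserias and Ochremiak [6] and Ciardo and Živný [11]. Thus the width is either bounded or as large as treewidth allows.

**Planar inputs.** Planar graphs have treewidth $O(\sqrt n)$, so $W_H(n;\mathrm{planar})=O(\sqrt n)$ for every $H$. The last theorem of [5] states that
$$W(n;\mathrm{planar})=\Theta(\sqrt n).\tag{1}$$
One can try to improve (1) by extending it to all templates of unbounded planar width, as happened with the linear bound. One can also try to restrict the inputs further. We study both possibilities.

**Other templates.** Our main result (Theorem 5.1) rules out the first. Let $f(n)=O(\sqrt n)$ be a nondecreasing positive integer function with $f(2n)=O(f(n))$ that a one-tape machine computes in time $O(\sqrt n)$. Then there is a graph $H$ with $K_3\to H\to K_4$ and
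$$W_H(n;\mathrm{planar})=\Theta(f(n)).\tag{2}$$
For example, $n^{1/3}$, $\log n$, and $\log^*n$ all occur as growth rates. To our knowledge, no template with unbounded planar width $o(\sqrt n)$ was known before. Our templates are effectively constructed but very large.

The construction has two further consequences. Boundedness of $W_H(n;\mathrm{planar})$ is a $\Sigma^0_2$-complete property of $H$ (Theorem 5.3), so the Nešetřil–Zhu criterion has no decidable planar counterpart. Moreover, bounded width over planar graphs does not imply that *planar* obstructions of bounded treewidth suffice (Theorem 5.4).

The idea is to make non-colorability depend on a system of parity equations laid over the space-time diagram of a Turing machine. Planarity ensures that every variable occurs in at most two equations. As a result, the system is unsatisfiable only if an entire diagram is present. The machine then controls two quantities separately: the size of the diagram and the treewidth of the system.

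**The 3-colorability problem.** In the second direction, (1) can be strengthened. For every $n\ge100$ we construct a non-3-colorable planar graph $G$ with $n$ vertices, exactly four triangles, and
$$W(G)>(\sqrt n-4)/12\tag{3}$$
(Theorem 6.1). Planar graphs with at most three triangles are 3-colorable by the Grünbaum–Aksenov theorem [1, 18]. We also obtain dynamic width $\Theta(\sqrt n)$ for triangle-free graphs on any fixed closed surface other than the sphere. Here the girth cannot be raised to five, because each surface carries only finitely many 4-critical graphs of girth at least five (Thomassen [26]).

**Related work: The sources of the methods.** Nešetřil and Ossona de Mendez [22] showed how to replace forbidden subgraphs by a finite template on sparse inputs, and Madelaine [20] extended this to forbidden colored patterns. The second half of the proof of Lemma 3.4 is their construction. Our lower bound in Section 4 uses the gadgets of Cai, Fürer, and Immerman [9] and the usual strategy of moving a parity defect, as in [4]. Lemma 3.2 is close to Eppstein's theorem [14] that a fixed 3-connected graph has only linearly many copies in a planar graph.

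Describing computations by tilings is classical; see [17]. Locally checkable computations have been used to obtain undecidability and intermediate complexities in distributed computing [7, 21]. An undecidability phenomenon for *counting* planar homomorphisms, based on quantum groups, appears in [10].

For (3), we replace a vertex by a quadrangulated hexagon, an operation used by Borodin et al. [8]. Non-colorability follows from a standard winding argument; cf. [27]. Duplicator's strategy comes from the pigeonhole principle, in the spirit of the mutilated chessboard bound of Dantchev and Riis [12]. Its formula adapts the correspondence between corner sums of permutation matrices and 3-colorings of a grid; see [24].

## 2 Existential pebble game and treewidth duality

All graphs are finite and simple, and $[k]=\{1,\dots,k\}$.

In the *existential $k$-pebble game* on $(G,H)$, Spoiler repeatedly places one of his $k$ pebbles on a vertex of $G$, lifting it from its previous place if necessary. Duplicator assigns to this vertex an image in $H$, which stays fixed while the vertex is pebbled. She wins if she can keep the assignment a partial homomorphism forever. For $G\not\to H$, the width $W_H(G)$ is the least $k$ for which Spoiler wins [19].

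Strategies compose with homomorphisms. Hence, if $H'\to H$, a win for Duplicator on $(G,H')$ gives her a win on $(G,H)$. Similarly,
$$W_H(G)\le W_H(F)\quad\text{whenever } F\to G \text{ and } F\not\to H.\tag{4}$$
Such an $F$ is called an *$H$-obstruction* for $G$. The least treewidth of an $H$-obstruction for $G$ is $W_H(G)-1$; see [15] and [5, Section 2].

The same game can be played on any system of unary and binary constraints. Spoiler pebbles variables, and Duplicator assigns values that must satisfy all constraints on the pebbled variables.

**Proposition 2.1 (Freuder [16]).** *If such a system is unsatisfiable and its constraint graph has treewidth $t$, then Spoiler wins with $t+1$ pebbles. In particular, $W_H(G)\le\mathit{tw}(G)+1$.*

The $n$-vertex graphs embeddable in a fixed surface have treewidth $O(\sqrt n)$ [2]. Their dynamic width is therefore $O(\sqrt n)$ for every template.

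## 3 A template for a tile system

**Pictures.** A *tile system* is a finite set of square tiles with two binary relations, which say when two tiles *fit* horizontally and vertically. Each side of a tile is designated as *border* or *inner*, and some tiles are *marked*. We require the following.

- **(T1)** If two tiles fit, their touching sides are inner. Tiles that fit horizontally agree on the designation of their north sides and of their south sides. Tiles that fit vertically agree in the same way on their east and west sides.
- **(T2)** Tiles that fit horizontally are both marked or both unmarked. Every tile whose south side is a border is marked.

A $w\times h$ *picture* $P$ assigns a tile $P(x)$ to each position $x\in\{0,\dots,w-1\}\times\{0,\dots,h-1\}$, so that adjacent tiles fit and all sides on the perimeter are borders. Every row is either wholly marked or wholly unmarked, and the bottom row is marked. Put
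$$\mu(P)=\min\{w,\ \text{number of marked rows of }P\}.$$

The *doors* of a tile are its inner north and south sides and, if it is marked, also its inner east and west sides. A tile is an *origin* if its south and west sides are borders. A *state* of a tile is a vector in $\mathbb Z_2^4$, indexed by the sides, that vanishes outside the doors and has sum $1$ for an origin and sum $0$ for any other tile.

Let $D_P$ be the graph on the positions of $P$ in which two positions are adjacent if they share a door. A picture has exactly one origin, and each door belongs to two positions. Adding up all entries therefore shows that
$$\text{no choice of states at all positions of $P$ agrees across every door.}\tag{5}$$

We fix a tile system for this section and the next.

**Types.** A *type* is either an element $\ell\in\mathbb Z_3^2$ or a pair $(\ell,t)$, where $\ell\in\mathbb Z_3^2$ and $t$ is a tile. If $t$ is an origin, we allow only $\ell=0$. In both cases $\ell$ is the *location* of the type. Number the types $1,\dots,m$, and put
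$$a_i=2(m+i)+3,\qquad b_i=2(m-i)+5.$$
These numbers are odd and at least 5, and every $b_i$ is smaller than every $a_j$.

The gadget $J_i$ consists of two disjoint wheels, with rims of lengths $a_i$ and $b_i$, and an edge joining their hubs. Its *root* is the hub of the first wheel. It has $4m+10$ vertices.

A vertex $v$ of an arbitrary graph $G$ *has type $i$* if some homomorphism $J_i\to G$ sends the root to $v$. Homomorphisms preserve types. We call $G$ *well-typed* if no vertex has two types.

Suppose that each vertex of a graph $B$ has been assigned a type. Let $B^*$ be obtained by attaching to each vertex, at the root, a new copy of the corresponding gadget.

**Lemma 3.1.** *If $B$ is 3-colorable, then in $B^*$ every vertex of $B$ has its assigned type and no other, and the remaining vertices have no type.*

**Proof.** Let $\omega(v)$ be the length of a shortest odd cycle in the neighborhood of $v$ in $B^*$, or $\infty$ if there is none. Neighborhoods in $B$ are bipartite. Hence, in an attached copy of $J_j$, the value of $\omega$ is $a_j$ at the root, $b_j$ at the second hub, and $\infty$ elsewhere.

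Suppose that $v$ has type $i$. Then $\omega(v)\le a_i$, and $v$ has a neighbor $v'$ with $\omega(v')\le b_i$. So $v'$ is the second hub of an attached $J_j$, and $v$ is its root. The inequalities $a_j\le a_i$ and $b_j\le b_i$ give $i=j$. ∎

**Cells.** Let $Q$ be the wheel on $\{-1,0,1\}^2$ with hub $0=(0,0)$ and with the 8-cycle around the square as its rim. In a well-typed graph $G$, a *cell* with location $\ell$ and tile $t$ is a homomorphism $z:Q\to G$ such that $z(0)$ has type $(\ell,t)$ and $z(u)$ has type $\ell+u$ for all $u\ne0$. The nine locations $\ell+u$ are distinct, so cells are injective.

A cell $z'$ is an *east neighbor* of $z$, and $z$ is a *west neighbor* of $z'$, if their tiles fit in this order and $z(1,y)=z'(-1,y)$ for $y=-1,0,1$. The location of $z'$ then exceeds that of $z$ by $(2,0)$. North and south neighbors are defined in the same way.

**Lemma 3.2.** *Let $G$ be a well-typed planar graph with $n$ vertices.*

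1. *Two cells that agree on a vertex of $Q$ and on three of its neighbors in $Q$ are equal.*
2. *Every cell has at most one neighbor in each direction.*
3. *$G$ has at most $9\cdot5^3n$ cells.*

**Proof.** **1.** The two cells $z,z'$ agree on the hub and on at least three rim vertices. They have the same location, so $z(u)=z'(u')$ is possible only if $u=u'$.

Suppose that $z\ne z'$, and let $A$ be a maximal arc of the rim on which they differ everywhere. The rim vertices $u_1,u_2$ next to its ends are distinct, and the rest of the rim is a nonempty arc $A'$. The sets $z(A)$, $z'(A)$, and $z(A')$ are disjoint and connected. Each of them avoids $z(0),z(u_1),z(u_2)$ and contains a neighbor of each of these vertices. This is a $K_{3,3}$ minor, a contradiction.

**2.** Let $z'$ and $z''$ be neighbors of $z$ in the same direction. Their hubs differ from $z(0)$ because the locations differ. All three hubs are adjacent to the three vertices of the common side. Since $G$ contains no $K_{3,3}$, we have $z'(0)=z''(0)$, and Part 1 applies.

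**3.** Order $V(G)$ so that every vertex has at most five earlier neighbors. By Part 1, a cell $z$ is determined by its last vertex $z(u)$, by $u$, and by the images of three fixed neighbors of $u$. ∎

Call a cell $z$ *complete* if both of the following hold.

- It has a neighbor across each inner side of its tile.
- If its north and east sides are both inner, then some cell is at once a north neighbor of an east neighbor of $z$ and an east neighbor of a north neighbor of $z$.

A *solution* of a well-typed graph assigns a vector $\sigma(z)\in\mathbb Z_2^4$ to every cell so that:

- **(S1)** neighboring cells have the same value on their common side;
- **(S2)** if $z$ is complete, then $\sigma(z)$ is a state of its tile.

A graph is *solvable* if it is well-typed and has a solution. A homomorphism between well-typed graphs preserves cells, their tiles, the neighbor relations, and completeness. Therefore every graph that maps to a solvable graph is solvable.

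Given a $w\times h$ picture $P$, let $B_P$ be the union of the translates $Q+2x$ over all positions $x$. Its vertices are the *hubs*, the *midpoints* of sides, and the *corners*, and this partition is a proper 3-coloring. Assign to the hub $2x$ the type $(2x\bmod 3,P(x))$, and to every other vertex its coordinates modulo 3. Put
$$G_P=B_P^*.$$
This graph is planar and well-typed, and it has $(2w+1)(2h+1)(4m+10)$ vertices. Its cells are exactly the maps $z_x:u\mapsto 2x+u$. All of them are complete, so $G_P$ is not solvable by (5). The next lemma is a converse for planar graphs.

**Lemma 3.3.** *If a well-typed planar graph $G$ with $n$ vertices is not solvable, then $G_P\to G$ for some picture $P$ with at most $9\cdot 5^3n$ positions.*

**Proof.** Let $D$ be the graph on the cells of $G$ in which neighbors are joined if their common side is a door. By (T1) and (T2), this side is a door of both tiles or of neither. By Lemma 3.2, each side of a cell carries at most one edge of $D$. Hence any map $\xi:E(D)\to\mathbb Z_2$, extended by zero to the remaining sides, satisfies (S1).

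Suppose that every origin cell is joined in $D$ to an incomplete cell by a path, possibly of length zero. Choose one such path for each origin cell, and let $\xi$ be their sum modulo 2. Then (S2) holds as well, contrary to the assumption. So there is an origin cell $z_{00}$ whose component in $D$ consists of complete cells.

Walk east from $z_{00}$ as long as the east side is inner, obtaining cells $z_{00},z_{10},\dots$. They all have a south border and are therefore marked, so the walk stays in the component. It never repeats a cell, because west neighbors are unique and $z_{00}$ has none. Thus it stops at a cell $z_{w-1,0}$ with an east border.

In the same way, walk north from each $z_{i0}$, obtaining cells $z_{i0},z_{i1},\dots$ of the component and ending at a north border. All the cells $z_{ij}$ are distinct, since walking south from $z_{ij}$ recovers both $j$ and $z_{i0}$.

Suppose that $z_{0j},\dots,z_{w-1,j}$ exist and that each is the east neighbor of the preceding one. This is true for $j=0$. By (T1), their north sides are either all borders or all inner. In the latter case, completeness and uniqueness of neighbors show that $z_{i+1,j+1}$ is the east neighbor of $z_{i,j+1}$ for all $i<w-1$. By induction, the cells form a rectangular array. By (T1), their tiles form a picture $P$. Lemma 3.2 bounds its size.

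The map $(2i,2j)+u\mapsto z_{ij}(u)$ is well defined on $B_P$, since consecutive cells agree on their common sides. It is a homomorphism. The origin cell has location $0$, so the map sends every vertex to a vertex of its assigned type. Hence it extends to the gadgets. ∎

**The template.** A coloring of a graph is *$p$-centered* if every connected subgraph either receives more than $p$ colors or has a color that occurs in it exactly once. We use the theorem of Dębski, Felsner, Micek, and Schröder [13] that every planar graph has a $p$-centered coloring with $O(p^3\log p)$ colors.

**Lemma 3.4.** *From the tile system and an integer $\Delta$, one can compute a solvable graph $H_0$ such that $G\to H_0$ for every solvable $G$ that is planar or has maximum degree at most $\Delta$.*

**Proof.** Put $p=72(4m+10)$. A graph of maximum degree at most $\Delta$ can be colored with $\Delta^p+1$ colors so that distinct vertices at distance at most $p$ get different colors. Such a coloring is $p$-centered. Compute a number $q$ of colors that suffices both for these colorings and for $p$-centered colorings of planar graphs.

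In a *labeled graph*, each vertex $v$ carries a label consisting of a color $\lambda(v)\in[q]$ and a table
$$\tau_v:V(Q)\times[q]^{V(Q)}\to\mathbb Z_2^4.$$
There are finitely many labels. Call a labeled graph *good* if it is well-typed and
$$\sigma(z)=\sum_{u\in V(Q)}\tau_{z(u)}(u,\lambda\circ z)\tag{6}$$
is a solution.

Goodness is decidable, and any labeled graph with a label-preserving homomorphism to a good graph is good. A failure of goodness is witnessed either by two gadget images at one vertex, or by at most eight cells with a gadget image at each of their vertices. So a labeled graph that is not good has a connected subgraph on at most $p$ vertices that is not good.

Let $G$ be as in the statement, with a solution $\sigma_0$ and a coloring $\lambda$ as above. For $I\subseteq[q]$ with $|I|\le p$, let $G_I$ be the subgraph induced by the colors in $I$. Build a rooted forest on $V(G_I)$ by choosing a uniquely colored vertex of each component as a root, deleting it, and continuing recursively. Every edge of $G_I$ joins a vertex to an ancestor, and every path from a root has distinct colors.

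*Claim A. Tables can be chosen so that $G$ becomes good.*

Start with all entries zero. Fix $\gamma\in[q]^{V(Q)}$, let $I$ be its image, and order $V(G_I)$ so that ancestors precede descendants. The *key* of a cell $z$ with $\lambda\circ z=\gamma$ is the pair $(u,z(u))$, where $z(u)$ is the last vertex of the cell.

The key determines the cell. Indeed, for each neighbor $u'$ of $u$ in $Q$, the vertex $z(u')$ is the unique ancestor of $z(u)$ with color $\gamma(u')$. In the planar case we now apply Lemma 3.2.1. In the bounded-degree case, all vertices within distance two of $z(u)$ have different colors, which again determines $z$.

Process these cells in the order of their last vertices. For a cell $z$ with key $(u,v)$, set $\tau_v(u,\gamma)$ so that (6) equals $\sigma_0(z)$. This entry does not occur in the sum for an earlier cell, since that cell would have the same key. Different maps $\gamma$ use different entries. This proves Claim A.

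*Claim B. One can compute a good graph $U$, independent of $G$, such that every $G_I$ has a label-preserving homomorphism $g_I$ to $U$.*

Tag each vertex of the forest with its label and the set of colors of its adjacent ancestors. The tagged forest determines $G_I$. If two siblings, or two roots, head isomorphic tagged subtrees, then mapping one subtree onto the other is a label-preserving retraction. Repeat this as long as possible.

The forest has height at most $p$, and there are finitely many tags. By induction on the height, at most $s$ vertices remain, for a computable $s$ independent of $G$. The remaining graph is a subgraph of $G$ and hence good. So the disjoint union $U$ of all good graphs with at most $s$ vertices proves Claim B.

We now define $H_0$. A vertex consists of a label $(c,\tau)$ together with a vertex $u_I$ of $U$ bearing this label, for every $I\ni c$ with $|I|\le p$. Two such vertices are adjacent if their colors $c,c'$ differ and $u_Iu'_I$ is an edge of $U$ for every $I$ containing both colors.

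A subgraph of $H_0$ on at most $p$ vertices, with color set $I$, maps to $U$ by taking the coordinate $u_I$. Therefore $H_0$ is good, and in particular solvable. Finally, $\lambda$ is a proper coloring, so
$$v\mapsto\big((\lambda(v),\tau_v),\,(g_I(v))_{I\ni\lambda(v)}\big)$$
is a homomorphism $G\to H_0$. ∎

Apply the lemma with $\Delta=4m+44$, and define the *template of the tile system* as the categorical product $H=H_0\times K_4$. It maps to $H_0$, so it is solvable. Since planar graphs are 4-colorable [3],
$$\text{a planar graph maps to $H$ if and only if it is solvable.}\tag{7}$$
No vertex of $K_3$ has a type, so $K_3\to H\to K_4$.

## 4 Relationship between the width and the marked rows

**Theorem 4.1.** *For every picture $P$, we have $G_P\not\to H$ and*
$$\mu(P)\le W_H(G_P)\le49(4m+10)\,(\mu(P)+1).$$

**Proof.** The first assertion follows from (7). Write $\mu=\mu(P)$.

*Upper bound.* Fix a solution $\sigma$ of $H$. For a position $x$, let $X_x$ consist of the vertices of all cells $z_y$ with $\|y-x\|_\infty\le1$, together with their gadgets. Then $|X_x|\le49(4m+10)$, and $z_x$ is a complete cell of the subgraph induced by $X_x$.

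Suppose that all of $X_x$ is pebbled and Duplicator's assignment $g$ is a partial homomorphism. Then $g\circ z_x$ is a complete cell of $H$, so $\sigma(g\circ z_x)$ is a state of $P(x)$. If $X_y$ is also pebbled for an adjacent position $y$, the two states agree on the common side by (S1).

Spoiler can therefore simulate the game on the unsatisfiable system in (5), whose variables are the positions and whose constraint graph is $D_P$. He represents a pebble on $x$ by pebbles on all of $X_x$, and he releases a vertex once no simulated pebble needs it.

If $P$ has $w$ columns and $r$ marked rows, then $D_P$ arises from the $w\times r$ grid by subdividing edges and attaching paths. Hence $\mathit{tw}(D_P)\le\mu$, and Proposition 2.1 gives the bound.

*Lower bound.* We form a graph $\widehat B$ from copies of the vertices of $B_P$.

- Each corner has one copy.
- Each midpoint $e$ has two copies, $(e,0)$ and $(e,1)$.
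- The hub $2x$ has a copy $(2x,\alpha)$ for each state $\alpha$ of $P(x)$.

Copies of adjacent vertices are adjacent, with one exception: if $e$ is the midpoint of side $d$ at $x$, then $(2x,\alpha)$ is joined only to the copy $(e,\alpha_d)$. Copies inherit their assigned types. Put $\widehat G=\widehat B^*$.

The graph $\widehat B$ is 3-colorable, so $\widehat G$ is well-typed by Lemma 3.1. Each hub copy $(2x,\alpha)$ has exactly eight neighbors in $\widehat B$ and is the hub of exactly one cell. Assign $\alpha$ to this cell. Its value on each side is the bit carried by the middle vertex of that side, so this is a solution.

A tile has at most eight states. Thus degrees in $\widehat B$ are at most 40, and degrees in $\widehat G$ are at most $4m+44$. Also $\widehat G\to G_P\to K_4$. Lemma 3.4 gives $\widehat G\to H$. It now suffices to show that Duplicator wins on $(G_P,\widehat G)$ with $\mu-1$ pebbles.

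For $\xi:E(D_P)\to\mathbb Z_2$, let $\xi_x\in\mathbb Z_2^4$ list the values on the sides of $x$, with zeros outside the doors. Say that $\xi$ has *defect* $\rho$ if $\rho$ is the only position $x$ at which $\xi_x$ is not a state. The zero map has its defect at the origin. Flipping $\xi$ along a path from $\rho$ moves the defect to the other end of the path.

A map $\xi$ with defect $\rho$ defines a partial homomorphism $g_\xi$ from $G_P$ to $\widehat G$. It sends each corner to its copy, each midpoint to the copy prescribed by $\xi$, and the hub $2x$ to $(2x,\xi_x)$ for $x\ne\rho$. Gadgets follow their roots.

For each vertex $v$ of $G_P$, fix a position $\pi(v)$ whose cell contains $v$ or the root of its gadget. If $\pi(v)\ne\rho$, then $g_\xi(v)$ is defined and depends only on $\xi_{\pi(v)}$. Call the positions $\pi(v)$ of the pebbled vertices *occupied*.

Duplicator maintains a map $\xi$ such that her answers agree with $g_\xi$ and the column of the defect has no occupied position. Suppose that Spoiler pebbles a vertex $v$. Counting $\pi(v)$, fewer than $\mu$ positions are occupied, so some marked row and some column avoid them all.

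Duplicator moves the defect along its present column to that row, and then along the row to that column. The path avoids the positions of the other pebbles, so their images do not change. She then answers with $g_\xi(v)$, and the invariant holds again. ∎

**Corollary 4.2.** *There is a constant $c$, depending only on the tile system, such that every planar $G\not\to H$ with $n$ vertices satisfies either $W_H(G)\le c$, or $W_H(G)\le c\,\mu(P)$ for some picture $P$ with at most $cn$ positions.*

**Proof.** If $G$ is not well-typed, it has a subgraph on at most $2(4m+10)$ vertices that is not well-typed and hence does not map to $H$. Otherwise combine (7), Lemma 3.3, inequality (4), and Theorem 4.1. ∎

## 5 Growth rates over planar graphs

Call a function $f$ from positive integers to positive integers *admissible* if:

- $f$ is nondecreasing, $f(n)=O(\sqrt n)$, and $f(2n)=O(f(n))$;
- a one-tape Turing machine computes $f(n)$ from $n$, both in binary, in $O(\sqrt n)$ steps.

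The second condition holds whenever $f$ is computable in time polynomial in $\log n$. Examples are $\lceil n^\alpha\rceil$ for rational $0\le\alpha\le1/2$, the positive integer powers of $\lceil\log_2(n+1)\rceil$, and $1+\log^*n$.

**Theorem 5.1.** *For every admissible $f$ there is a graph $H$ with $K_3\to H\to K_4$ such that $W_H(n;\mathrm{planar})=\Theta(f(n))$.*

We need a version of the standard encoding of computations by tiles. Our machines are deterministic and have a single tape, infinite to the right.

**Lemma 5.2.** *Let $M$ be a machine with some marked control states that makes at least $j$ steps on input $1^j$, for every $j\ge1$. One can compute a tile system that has one picture $P_j$ for each $j\ge1$ such that $M$ halts on $1^j$, and no other pictures. If this computation takes $T_j$ steps, of which $R_j$ end in a marked state, then $P_j$ is a square of side $T_j+1$ and $\mu(P_j)=R_j+1$.*

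**Proof.** Write the successive configurations in rows from bottom to top, keeping the first $T_j+1$ tape squares. Add two bits to each entry.

The *mark bit* is constant along rows. It is 1 in the bottom row, and in every other row it records whether the control state is marked. The *diagonal bit* is 1 in the southwest corner and 0 elsewhere in the bottom row and the left column. It is copied from each entry to its northeast neighbor and is required to be 1 in the northeast corner. This forces the array to be square.

These rules can be checked in $3\times3$ windows, using a special symbol for places outside the array. So can the following rules:

- the bottom row is an initial configuration on some $1^j$, followed by at least one blank;
- each later row results from one step of $M$, with the head staying inside the array;
- the control state in a row is halting exactly when that row is the top row.

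Together the rules define exactly the required arrays.

As tiles, take the permitted windows in which the entries inside the array form a rectangle containing the center. Two tiles fit if they overlap consistently after a shift by one. A side is a border if the entry next to the center in that direction lies outside. A tile is marked if its central mark bit is 1. Conditions (T1) and (T2) hold, and the pictures correspond bijectively to the arrays. ∎

**Proof of Theorem 5.1.** A one-tape machine can count down from $N\ge1$ in $\Theta(N)$ steps. It keeps a binary counter with the least significant digit at the left end, and the $i$-th digit is reached in $O(N/2^i+1)$ of the decrements.

On input $1^j$, let $M$ compute $f(4^j)$, count down from $f(4^j)$, and then count down from $2^j$. It uses separate tracks for these tasks. Mark only the states of the first countdown. Admissibility gives $T_j=\Theta(2^j)$ and $R_j=\Theta(f(4^j))$. Thus
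$$|G_{P_j}|=\Theta(4^j),\qquad \mu(P_j)=\Theta(f(4^j)).$$
Let $H$ be the template of the tile system from Lemma 5.2.

A picture $P_j$ with $O(n)$ positions has $4^j=O(n)$, and hence $\mu(P_j)=O(f(n))$. The upper bound follows from Corollary 4.2.

For the lower bound, let $n$ be large and take the largest $j$ with $|G_{P_j}|\le n$. Then $n=O(4^j)$, so $f(4^j)=\Omega(f(n))$. Add isolated vertices to $G_{P_j}$ until it has $n$ vertices. This does not change its width, which is $\Omega(f(n))$ by Theorem 4.1. ∎

**Theorem 5.3.** *The set of graphs $H$ for which $W_H(n;\mathrm{planar})$ is bounded is $\Sigma_2^0$-complete. In particular, it is undecidable.*

**Proof.** Boundedness says that there is a $k$ such that, for every planar $G$, either $G\to H$ or Spoiler wins with $k$ pebbles. This is a $\Sigma_2^0$ condition.

It is $\Sigma_2^0$-complete to decide whether a machine halts on only finitely many inputs $1^j$ [25]. Given a machine, modify it so that it first walks across its input and back, and mark all its states. Compute $H$ by Lemmas 5.2 and 3.4.

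If there are finitely many halting inputs, there are finitely many pictures, and the width is bounded by Corollary 4.2. Otherwise $W_H(G_{P_j})\ge\mu(P_j)>j$ for infinitely many $j$. ∎

The upper bound in Theorem 5.1 does not in general come from a subgraph of small treewidth. In fact, the obstructions of small treewidth may have to be nonplanar.

**Theorem 5.4.** *There is a graph $H$ with $W_H(n;\mathrm{planar})=O(1)$ and the following property. For every sufficiently large $n$ there is a planar $G\not\to H$ with $n$ vertices such that every planar $H$-obstruction for $G$ has treewidth $\Omega(\sqrt n)$.*

**Proof.** Take $f=1$ in the proof of Theorem 5.1, and let $G$ be the padded graph $G_P$ used there. The picture $P$ is a square of side $\Omega(\sqrt n)$.

Let $F$ be a planar $H$-obstruction for $G$. Then $F\to G_P$, so $F$ is well-typed. By (7) and Lemma 3.3, there is a picture $P'$ with $G_{P'}\to F\to G_P$.

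The composite map preserves cells, tiles, and neighbors, and it sends the origin cell to the origin cell. It therefore sends the cell at each position of $P'$ to the cell at the same position of $P$. Borders are preserved too, so $P'=P$ and the composite is the identity on $B_P$. Hence $F$ contains a copy of $B_P$, which contains a square grid of side $\Omega(\sqrt n)$. ∎

## 6 Planar 3-colorability with four triangles

We now return to the template $K_3$. This section is independent of Sections 3–5.

**Theorem 6.1.**

1. *For every $n\ge100$ there is a non-3-colorable planar graph $G$ with $n$ vertices and exactly four triangles such that $W(G)>(\sqrt n-4)/12$.*
2. *Let $\mathcal C$ be the class of triangle-free graphs embeddable in a fixed closed surface other than the sphere. Then $W(n;\mathcal C)=\Theta(\sqrt n)$.*

For $k\ge1$, let $R$ be the grid graph on $\{0,\dots,6k\}\times\{0,\dots,6k+6\}$. Its boundary consists of three paths:

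- $L_1$, from $(0,6k)$ through $(0,0)$ to $(6k,0)$;
- $L_2$, from $(6k,0)$ through $(6k,6k+6)$ to $(0,6k+6)$;
- the path on the vertices $v_s=(0,6k+s)$, $0\le s\le6$.

Both $L_1$ and $L_2$ have even length. Fold each of them in half, identifying vertices at equal distance from its middle, and merge parallel edges. Call the result $\Pi_k$.

Each folding glues two consecutive boundary arcs of a disk and produces a disk again. So $\Pi_k$ is a plane graph bounded by the hexagon $v_0v_1\dots v_5$, with $v_6=v_0$. The foldings preserve the parity of $x+y$, so $\Pi_k$ is bipartite. We call $v_1,v_3,v_5$ its *terminals*. Any two terminals have exactly one common neighbor.

**Lemma 6.2.** *No proper 3-coloring of $\Pi_k$ gives the terminals three different colors.*

**Proof.** Pull such a coloring back to $R$, using colors in $\mathbb Z_3$. Give each directed edge the weight $\pm1$ that is congruent to the change of color along it. The sum around a unit square is even, divisible by 3, and at most 4 in absolute value, so it is zero. Hence the sum around the boundary of $R$ is zero.

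The two halves of each folded path cancel, so the sum around the hexagon is zero as well. But if the terminals have different colors, then any three consecutive vertices of the hexagon have different colors, and the sum is $\pm6$. ∎

**Lemma 6.3.** *Duplicator wins the game on $(\Pi_k,K_3)$ with $\lfloor k/2\rfloor$ pebbles, by a strategy that always gives $v_s$ the color $s\bmod3$.*

**Proof.** Put $r_i(x)=\max\{0,\min\{6,6i-x\}\}$. Consider $k$ column indices and $k+1$ row indices. For a partial matching $M\subseteq[k]\times[k+1]$, define
$$\theta_M(x,y)=\sum_{(i,j)\in M}\min\{r_i(x),r_j(y)\}$$
and
$$c_M(x,y)=\Big\lfloor\tfrac12\big((\theta_M(x,y)+3x+3y)\bmod6\big)\Big\rfloor .$$
Since $M$ is a matching, at most one summand of $\theta_M$ changes along an edge of $R$, and it changes by at most 1. The residue in the second formula therefore changes by 2, 3, or 4 modulo 6. So $c_M$ is a proper 3-coloring of $R$.

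Say that a point $(x,y)\notin L_2$ *needs* column index $i$ if $6i-6<x<6i$, and row index $j$ if $6j-6<y<6j$. Points of $L_2$ need nothing. A pair of $M$ containing no needed index contributes 0 or 6. Hence $c_M(x,y)$ depends only on the pairs that contain an index needed by $(x,y)$.

If $M$ matches all indices needed by a boundary point, then its color is given by
$$c_M(x,0)=x\bmod3,\qquad c_M(0,y)=y\bmod3,\qquad c_M(x,y)=(x+y)\bmod2\ \text{ on }L_2.$$
Indeed, in these three cases $\theta_M$ is congruent modulo 6 to $-x$, $-y$, and $0$, respectively. These colors are invariant under both foldings.

A vertex of $\Pi_k$ needs the indices needed by its preimages in $R$. These comprise at most one column index and one row index. Thus $c_M$ properly colors the subgraph of $\Pi_k$ induced by the vertices whose needed indices are all matched.

Duplicator maintains a matching $M$ that covers the indices needed by the pebbled vertices, and she answers according to $c_M$. When a pebble is lifted, she drops the pairs that no longer contain a needed index. Before a new pebble is answered, at most $2(\lfloor k/2\rfloor-1)\le k-2$ pairs remain. She can therefore add up to two pairs to cover the needs of the new vertex. Neither operation changes the colors of the other pebbled vertices. ∎

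**Proof of Theorem 6.1.** Let $F$ be a non-3-colorable graph with a vertex $v$ of degree 3 such that $F-v$ is 3-colorable. Form $F_k$ by deleting $v$ and identifying its three neighbors with the terminals of $\Pi_k$.

Every proper 3-coloring of $F-v$ gives these neighbors different colors. By Lemma 6.2, $F_k$ is not 3-colorable. Duplicator fixes a coloring of $F-v$ in which each terminal $v_s$ has color $s\bmod 3$, and she uses Lemma 6.3 on $\Pi_k$. This gives
$$W(F_k)\ge\lfloor k/2\rfloor+1\ge(k+1)/2.$$

The graph $F_k$ embeds in every surface in which $F$ does, because $\Pi_k$ can be drawn in a thin disk around the three deleted edges. It also has the same number of triangles as $F$. Indeed, since $\Pi_k$ is bipartite, a triangle not contained in $F-v$ consists of two adjacent terminals and their unique common neighbor in $\Pi_k$. Such triangles correspond to the triangles of $F$ through $v$.

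For Part 1, take $F=K_4$ and $k=\lfloor(\sqrt n-4)/6\rfloor$. Then $F_k$ has at most $(6k+1)(6k+7)<(6k+4)^2\le n$ vertices, and $(k+1)/2>(\sqrt n-4)/12$. Pad $F_k$ with isolated vertices.

For Part 2, take $F$ to be the Grötzsch graph. It is triangle-free and 4-critical, and it has a vertex of degree 3. It embeds in both the torus and the projective plane, and hence in every closed surface other than the sphere. The graphs $F_k$ have $O(k^2)$ vertices, so padding gives the lower bound. The upper bound was noted in Section 2. ∎
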